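\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\Def}{\mathit{Def}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\eop}{\hfill$\Box$}

\title{Transformations with Goals as Arguments:\\
Counterexamples and a Short Correctness Proof\\ under Side Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the transformation rules of Pettorossi and Proietti for logic
programs with goals as arguments. Their Correctness Theorem states that every
admissible transformation sequence preserves termination and most general
answers. We show that this is false as stated: one unfolding inside an argument
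can make a successful goal get stuck.

We prove the conclusions of the theorem, for the same language and semantics,
under syntactic conditions on what occurs inside arguments. There are three
conditions for weak correctness and a fourth for strong correctness, and none of
them can be dropped. The proof uses one cost function, evaluated in the initial
program together with the new definitions.
\end{abstract}

\section{Introduction}

Unfold/fold transformation derives one program from another by a sequence of
local steps. It was introduced by Burstall and Darlington~\cite{BD77} for
functional programs and by Tamaki and Sato~\cite{TS84} for logic programs. Each
step replaces an expression by an equivalent one, and yet the final program may
loop where the initial one does not. The main task of a correctness proof is to
exclude this.

Pettorossi and Proietti~\cite{PP04} extend the method to a logic language in
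which goals can be passed as arguments and bound to variables. Their main
result, the Correctness Theorem, concerns \emph{admissible} sequences, in which
each definition used for folding is also unfolded at its leftmost atoms. It
asserts \emph{weak correctness}: an ordinary goal which terminates before the
transformation also terminates after it, with the same most general answers. If
only strong replacement laws are used, it also asserts the converse, and thus
\emph{strong correctness}.

Our aim is a simpler proof. We cannot give one for the theorem as stated,
because that statement is false. In this paper:

\smallskip\noindent
(i) we give a counterexample with two clauses and one transformation step,

\noindent
(ii) we prove both conclusions of the theorem under four syntactic conditions,
which concern only occurrences inside arguments, and

\noindent
(iii) we show that none of the four conditions can be dropped.

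\smallskip
The idea of the proof is as follows. Let $D$ be the initial program together
with the new definitions. The \emph{cost} of a goal is the largest number of
calls to predicates of the initial program along a branch of its computation
in~$D$. Calls to new predicates are free, so folding costs nothing, while the
unfolding required by admissibility saves one unit. Under our conditions no
transformation step raises the cost. Hence, with finitely many exceptions on
each branch, every call made by the final program lowers the cost, and
termination follows. The order of the transformation steps plays no role, and no
intermediate program is ever run.

Section~\ref{sec:example} gives the counterexample.
Sections~\ref{sec:language} and~\ref{sec:rules} recall the language and the
rules. Section~\ref{sec:correctness} states the results and shows that their
conditions are needed. Section~\ref{sec:final} compares the proof with earlier
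work. The proofs are collected in the Appendix.

\section{A Motivating Example}\label{sec:example}

In the language of~\cite{PP04}, an equality between goals can be evaluated only
if its left side is a variable which does not occur in its right side. Otherwise
the computation is stuck.

\begin{example}\label{ex:W1}
Let $G$ and $H$ be goal variables, and let $P_0$ be the program
\[
h\leftarrow (G=p)\wedge G\wedge G \qquad\qquad p\leftarrow (H=\true).
\]
The goal $h$ leads to $p\wedge p$. Each call of $p$ binds a fresh copy of $H$,
so $h$ succeeds. By unfolding the occurrence of $p$ in the first clause we get
\[
h\leftarrow (G=(H=\true))\wedge G\wedge G .
\]
Now $h$ leads to $(H=\true)\wedge(H=\true)$ and then to $\true=\true$, which is
stuck. The sequence has no folding step, so it is admissible, but it is not
weakly correct.\eop
\end{example}

The proof in~\cite{PP04} assumes that an atom can be replaced by its body in
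every context. However, an argument may be called several times. The atom gets
fresh local variables at each call, whereas the copies of the body share them.
The same example refutes the theorems of~\cite{PP04} on the preservation of
successes and failures and on the preservation of safety.

\section{The Language and Its Operational Semantics}\label{sec:language}

The language, the semantics, and the rules are those of~\cite{PP04}.
\emph{Terms} $t$ are built from individual variables and an infinite supply of
function symbols. \emph{Goals} $g$ and \emph{arguments} $u$ are given by
\[
g ::= G \mid \true \mid \false \mid t_1=t_2 \mid g_1=g_2 \mid
p(u_1,\ldots,u_m)\mid g_1\wedge g_2\mid g_1\vee g_2,
\qquad u::=t\mid g,
\]
where $G$ is a goal variable. Each argument position has a fixed sort, term or
goal, and substitutions respect sorts. A goal $p(\bar u)$ is an \emph{atom}. A
goal is \emph{ordinary} if it has no goal variables, goal equalities, or goal
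arguments. A \emph{context} $C[\_]$ is a goal with one hole. We call an
occurrence \emph{inner} if it lies in an argument of an atom or of a goal
equality, and \emph{outer} otherwise.

A \emph{program} has one clause $p(\bar V)\leftarrow B$ for each of its
predicates, where $\bar V$ is a tuple of distinct variables. The other variables
of $B$ are \emph{local}. A \emph{body} of the atom $p(\bar u)$ is a goal
$B\{\bar V/\bar u\}$ obtained from a renamed apart copy of the clause. Its
\emph{local variables} are those of that copy.

The \emph{tree} of a goal in a program $P$ is generated by the following steps.
\begin{center}
\begin{tabular}{lll}
node & children & condition\\ \hline
$(t_1=t_2)\wedge r$ & $r\mu$ & $\mu$ is a most general unifier of $t_1,t_2$\\
$(G=g)\wedge r$ & $r\{G/g\}$ & $G$ does not occur in $g$\\
$(g_1\vee g_2)\wedge r$ & $g_1\wedge r$ and $g_2\wedge r$ & \\
$a\wedge r$ & $b\wedge r$ & $b$ is a body of the atom $a$, with fresh local
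variables
\end{tabular}
\end{center}
A step of the last kind is a \emph{call}. The goal $\true$ is a success leaf. A
goal which begins with $\false$, or with an equality of non-unifiable terms, is
a failure leaf. Any other goal without children is \emph{stuck}.

The operators $\wedge$ and $\vee$ are associative, with neutral elements $\true$
and $\false$. For instance, $G\wedge\true$ counts as a variable. When building a
tree we read a goal as the list of its conjuncts and fix a bracketing of its
disjunctions. Another representative changes only disjunction steps and failure
leaves, so we choose representatives freely.

A goal $g$ \emph{terminates} in $P$ if its tree is finite and has no stuck leaf.
We then write $P\vdash g\mapsto A$, where the set $A$ of \emph{answers} consists
of the substitutions accumulated along the successful branches, restricted to
the variables of $g$. The \emph{depth} of $g$ is the largest number of calls on
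a branch. The \emph{outcome} $o_P(g)$ is $\true$ if $A\neq\emptyset$, $\false$
if $A=\emptyset$, and $\bot$ if $g$ does not terminate. As usual, the choice of
unifiers and fresh variables matters only up to renaming.

\begin{definition}[Refinement and Equivalence]
Sets $A$ and $B$ of substitutions are \emph{equally general} for $g$ if each
$g\alpha$ with $\alpha\in A$ is an instance of some $g\beta$ with $\beta\in B$,
and conversely. We write $P\sqsubseteq P'$ if every ordinary goal which
terminates in $P$ terminates in $P'$ with an equally general set of answers. We
write $P\equiv P'$ if also $P'\sqsubseteq P$.
\end{definition}

\section{The Transformation Rules}\label{sec:rules}

\begin{definition}[Replacement Laws]
Let $V$ be a set of variables. A pair $(g_1,g_2)$ of goals is a \emph{weak law}
for $V$ in $P$ if the following holds for every context $C[\_]$ which shares
with $g_1,g_2$ only variables of $V$: if $C[g_1]$ terminates in $P$, then
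$C[g_2]$ has the same outcome and no greater depth. The law is \emph{strong} if,
in addition, $C[g_1]$ terminates whenever $C[g_2]$ does.
\end{definition}

A \emph{transformation sequence} $P_0,\ldots,P_k$ is built by the four rules
below. The predicates of $P_0$ are \emph{old}, and those introduced by R1 are
\emph{new}. The set of definitions introduced up to $P_i$ is $\Def_i$. Rules
R2--R4 act on one occurrence, inner or outer, in the body of a clause of $P_i$.

\medskip\noindent
\emph{Rule R1 (Definition Introduction).} Add a clause $p(\bar V)\leftarrow B$,
where $p$ is a fresh predicate, all predicates of $B$ are old, and all variables
of $\bar V$ occur in $B$.

\smallskip\noindent
\emph{Rule R2 (Unfolding).} Replace an atom $a$ by a body of $a$ in
$P_0\cup\Def_i$ whose local variables do not occur in the given clause.

\smallskip\noindent
\emph{Rule R3 (Folding).} Replace a goal $b$ by an atom $a$, where $b$ is a body
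of $a$ in $\Def_i$ whose local variables do not occur in the resulting clause.

\smallskip\noindent
\emph{Rule R4 (Goal Replacement).} Replace $g_1$ by $g_2$, where both goals have
only old predicates and $(g_1,g_2)$ is a weak or strong law in $P_0$ for the set
of variables which they share with the rest of the clause.

\medskip
A new predicate is a \emph{folding predicate} if its definition is used in some
folding step.

\begin{definition}[Admissibility]
A transformation sequence is \emph{admissible} if the definition of every
folding predicate has the form
\[
p(\bar V)\leftarrow (a_1\wedge g_1)\vee\cdots\vee(a_s\wedge g_s),
\]
with atoms $a_1,\ldots,a_s$ and $s>0$, and at some point of the sequence this
clause is unfolded at $a_1,\ldots,a_s$ in consecutive steps. This may happen
before or after the definition is used for folding.
\end{definition}

\section{Correctness of Program Transformations}\label{sec:correctness}

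We begin with the conditions which we add to those of~\cite{PP04}. A body of an
atom $a$ is \emph{faithful} if it has the same goal variables as $a$ and
contains an atom or an equality.

\begin{itemize}
\item[(W1)] A body introduced by an inner unfolding has no local goal variables.
\item[(W2)] A body removed by an inner folding has no local variables.
\item[(W3)] A new predicate whose definition has a local goal variable has no
inner occurrence in any clause of the sequence.
\item[(S)] A body introduced by an inner unfolding is faithful, and it has
either no local variables or no goal variables.
\end{itemize}

These conditions are vacuous when no clause has goal arguments or goal
equalities. They also allow the unfoldings and foldings in the derivations
of~\cite[Sections 2 and 7]{PP04}. There, inner unfoldings involve only ordinary
atoms and clauses, no definition has a local goal variable, and the definitions
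with local variables can be folded at outer occurrences. We make no claim about
the replacement laws used in those derivations.

Fix an admissible sequence $P_0,\ldots,P_k$ which satisfies (W1)--(W3), and put
\[
D=P_0\cup\Def_k,\qquad Q=P_k,\qquad o=o_D .
\]

\begin{definition}[Cost]
If $g$ terminates in $D$, then $\cost(g)$ is the largest number of calls to old
predicates on a branch of its tree in $D$. We write $g\succeq g'$ if either
$o(g)=\bot$, or $o(g)=o(g')$ and $\cost(g)\geq\cost(g')$. We write $g\simeq g'$
if $g\succeq g'$ and $g'\succeq g$.
\end{definition}

The relation $\succeq$ is transitive, and $g\simeq g'$ implies $o(g)=o(g')$.

A goal or context is \emph{tame} if every new predicate with an inner occurrence
in it is a folding predicate whose definition has no local goal variables.
Ordinary goals are tame. By (W3), so are all clause bodies of the sequence,
since only folding can bring a new predicate into a body. Hence the children in
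$Q$ of a tame goal are tame.

The proof has three parts. Lemma~\ref{lem:body} compares an atom with its
bodies, and so covers unfolding and folding. Lemma~\ref{lem:law} covers goal
replacement. Lemma~\ref{lem:call} chains these comparisons along the history of
one clause.

\begin{lemma}\label{lem:body}
Let $a$ be an atom and $C[\_]$ a context. Let $b=b_1,b_2,\ldots$ be bodies of
$a$ in $D$ whose sets of local variables are pairwise disjoint and do not meet
$C[a]$.
\begin{itemize}
\item[(i)] If the hole is outer, or $b$ is faithful and has no local variables,
then $C[a]\succeq C[b]$ and $o(C[a])=o(C[b])$. If, moreover, the predicate of
$a$ is new, then $C[a]\simeq C[b]$.
\item[(ii)] If $b$ has no local goal variables, then $C[a]\succeq C[b]$.
\item[(iii)] If $b$ is faithful and has no goal variables, then
$o(C[a])=o(C[b])$.
\item[(iv)] If $a$ has a folding predicate and $b$ has no local goal variables,
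then $C[a]\simeq C[b_1\vee\cdots\vee b_N]$ for all sufficiently large $N$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:law}
Let $(g_1,g_2)$ be a weak law for $V$ in $P_0$ with only old predicates. Let
$C[\_]$ be a tame context which shares with $g_1,g_2$ only variables of $V$.
Then $C[g_1]\succeq C[g_2]$. If the law is strong, then also
$o(C[g_1])=o(C[g_2])$.
\end{lemma}

\begin{lemma}\label{lem:call}
Let $g$ be a tame goal of the form $p(\bar u)\wedge r$, and let $g'$ be its
child in $Q$.
\begin{itemize}
\item[(i)] We have $g\succeq g'$. If $g$ terminates in $D$ and $p$ is an old
predicate or a folding predicate, then $\cost(g)>\cost(g')$.
\item[(ii)] If \textup{(S)} holds and all laws used are strong, then
$o(g)=o(g')$.
\end{itemize}
\end{lemma}

Lemma~\ref{lem:call} yields the preservation of outcomes.

\begin{theorem}[Preservation of Outcomes]\label{th:outcome}
Let $P_0,\ldots,P_k$ be an admissible sequence which satisfies
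\textup{(W1)--(W3)}, and let $g$ be a tame goal.
\begin{itemize}
\item[(1)] If $g$ terminates in $P_0\cup\Def_k$, then it has the same outcome in
$P_k$.
\item[(2)] If \textup{(S)} holds, all laws used are strong, and $g$ terminates
in $P_k$, then it has the same outcome in $P_0\cup\Def_k$.
\end{itemize}
\end{theorem}

Applying Theorem~\ref{th:outcome} to a goal followed by term equalities, we
obtain the main result.

\begin{theorem}[Correctness under Side Conditions]\label{th:main}
Let $P_0,\ldots,P_k$ be an admissible sequence which satisfies
\textup{(W1)--(W3)}.
\begin{itemize}
\item[(1)] \textup{(Weak Correctness)} $P_0\cup\Def_k\sqsubseteq P_k$.
\item[(2)] \textup{(Strong Correctness)} If \textup{(S)} holds and all laws used
are strong, then $P_0\cup\Def_k\equiv P_k$.
\end{itemize}
\end{theorem}

Example~\ref{ex:W1} shows that (W1) cannot be dropped. The next three examples
do the same for the other conditions. They are not used in the proofs.

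\begin{example}[Condition (W2)]
Let $P_0$ be the program
\[
\begin{array}{l}
h\leftarrow \mathit{twice}(q(X))\wedge\false \qquad
\mathit{twice}(G)\leftarrow G\wedge G \qquad s\leftarrow\true\\[2pt]
q(X)\leftarrow (X=0\wedge s)\vee(X=1\wedge s\wedge s\wedge s\wedge\false).
\end{array}
\]
Introduce the definition $n\leftarrow q(Z)$ and unfold it. In the clause for
$h$, fold the inner occurrence of $q(X)$ to $n$. Then unfold $\mathit{twice}$
and both copies of $n$. The result is
\[
h\leftarrow q(X)\wedge q(Y)\wedge\false .
\]
In $P_0$, both this body and $h$ fail with depth $6$. Both contain an atom and
neither has goal variables, so they behave alike in goal equalities. In a
context without $X$ and $Y$, these variables are unbound when a copy of the hole
becomes leftmost, and no branch gets past that copy. Thus the body and $h$ form
a strong law, and R4 gives $h\leftarrow h$. The goal $h$ fails in the initial
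program and loops in the final one. Only (W2) is violated.\eop
\end{example}

\begin{example}[Condition (W3)]
Let $P_0$ consist of the clause $s\leftarrow\true$. Let $g_1$ be
$E\wedge(L=\true)\wedge E\wedge\false$, and let $g_2$ be
$E\wedge E\wedge\false$. Introduce the definitions
\[
\begin{array}{l}
n(K,L)\leftarrow s\wedge (K=(H\wedge L))\qquad\qquad
m(E,L)\leftarrow s\wedge g_1\\[2pt]
h\leftarrow s\wedge s\wedge(K=(H_1\wedge L))\wedge(L=\true)\wedge
s\wedge(K=(H_2\wedge L))\wedge\false .
\end{array}
\]
Three outer foldings give $h\leftarrow m(n(K,L),L)$. Unfold $s$ in the clauses
for $n$ and $m$, and replace $g_1$ by $g_2$. With the original definitions $h$
fails, because its last equality becomes $H_1=H_2$. In the final program it gets
stuck at $(H\wedge L)=(H'\wedge L)$. Only (W3) is violated.

It remains to check that $(g_1,g_2)$ is a weak law in $P_0$. Let $C[g_1]$
terminate. Since $g_1$ contains an equality and all variables of $g_2$, the tree
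of $C[g_2]$ follows that of $C[g_1]$ until a copy of the hole is leftmost, say
with $E$ bound to $e$. No successful branch of the first $e$ evaluates a goal
equality. Otherwise, as $P_0$ creates no variables, that branch could be
repeated in the second $e$ of $g_1$ up to its first goal equality, which would
have identical sides and be stuck. Hence in the second $e$ of $g_2$ only
individual variables have been bound, and this goal terminates, as $e$ does.
Each of its branches can be followed in the second $e$ of $g_1$, because the one
additional goal binding could obstruct it only by making it stuck. So both
copies of the hole fail, and the depth does not increase.\eop
\end{example}

\begin{example}[Condition (S)]
In each of the following three programs $h$ gets stuck, and it succeeds after
$p$ is unfolded. Conditions (W1)--(W3) hold in each case.
\[
\begin{array}{ll}
h\leftarrow (G=p(G)) & p(K)\leftarrow (0=0)\\[2pt]
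h\leftarrow (p(G)=\true) & p(K)\leftarrow K\\[2pt]
h\leftarrow (G=p(H))\wedge G\wedge(H=\true)\wedge G\quad &
p(K)\leftarrow X=0\vee(X=1\wedge K=\true\wedge\false)
\end{array}
\]
In the first two programs the body is not faithful. In the third it is faithful,
but it has both a local variable and a goal variable.\eop
\end{example}

\section{Final Remarks and Related Work}\label{sec:final}

We have proved weak correctness under (W1)--(W3), and strong correctness under
the further condition (S). We do not claim that these conditions describe all
correct sequences.

The only earlier argument for this language that we know of is the one
in~\cite{PP04}. It first reorders the transformation sequence, and then applies
an improvement lemma twice, passing through an intermediate program. A second
pair of lemmata gives the converse direction. It also needs a context lemma,
closure properties of replacement laws, and a proposition on instances of
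terminating goals. With free calls to new predicates, the reordering and the
intermediate program are no longer needed, and one induction gives both
directions. We use the laws directly in the contexts which define them, and we
recover answers by appending equalities. The one long proof left is that of
Lemma~\ref{lem:body}. Most of it deals with the sharing of local variables,
which is not treated in~\cite{PP04}.

Several ingredients are known. From~\cite{PP04} we keep the passage from
outcomes to answers and the use of equalities to express a substitution as a
context. The principle that cost-improving steps preserve termination is that of
Sands' improvement theorem~\cite{Sa96}. Not charging for a call to a new
predicate goes back to the weights of Tamaki and Sato~\cite{TS84}. More general
measures are studied in~\cite{RKRR99,PP08}, for the least Herbrand model of
definite programs. Bossi and Cocco~\cite{BC94} prove the preservation of
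universal termination for definite programs, and our cost acts as a level
mapping in the style of Apt and Pedreschi~\cite{AP93}. In the proof of
Lemma~\ref{lem:body} we collect equations as in constraint logic
programming~\cite{JL87}, and we use the argument of the classical lifting
lemma~\cite{Ll87}. Freezing variables by fresh function symbols, as in the proof
of Theorem~\ref{th:main}, is also standard.

\section*{Appendix}

We prove (i)~Lemmata~\ref{lem:body}, \ref{lem:law}, and~\ref{lem:call}, and then
(ii)~Theorems~\ref{th:outcome} and~\ref{th:main}. Besides K\"onig's lemma, we
use one fact about unification~\cite[Chapter 2]{Ap97}. Let $\mu$ be a most
general unifier (mgu) of a finite set $E$ of equations. Then $E\cup E'$ is
unifiable iff $E'\mu$ is, and if $\mu'$ is an mgu of $E'\mu$, then $\mu\mu'$ is
an mgu of $E\cup E'$.

\begin{proof}[Proof of Lemma~\ref{lem:body}]
All computations are in $D$.

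\smallskip\noindent\emph{Runs.}
A \emph{run} is a finite or infinite sequence of steps as in
Section~\ref{sec:language}, except that $(t_1=t_2)\wedge r$ steps to $r$ and the
equation is recorded. We require every finite set of recorded equations to be
unifiable. Thus a run binds only goal variables. Binding individual variables
does not affect whether a goal is stuck. So, by the fact above, runs correspond
step by step to the paths from the root of the tree: apply to each goal an mgu
of the equations recorded so far. Call a run \emph{bad} if it is infinite or
ends in a stuck goal. A goal terminates iff it has no bad run, and its outcome
and cost can be read from its runs.

\smallskip\noindent\emph{Comparing runs.}
Let $e=b_1\vee\cdots\vee b_N$, with $N=1$ for Points (i)--(iii). In all four
points, the hole is outer or $b$ has no local goal variables. Mark the displayed
occurrence of $a$, and let its copies inherit the mark. At any moment of a run
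of $C[a]$, all marked atoms are the same instance $a\gamma$ of $a$. Marks are
never nested, since a variable of $a\gamma$ cannot be bound to a goal containing
$a\gamma$.

Run $C[a]$ and $C[e]$ side by side, with $e\gamma$ in the place of each marked
atom. Match a marked call with the choice of a disjunct $b_i\gamma$, which is
the body produced by the call up to the names of its local variables. Match
every other step with the same step. A marked call removes a mark, so one side
is infinite iff the other is.

Only the test at a goal equality may distinguish the two sides. An outer mark
never enters an equality. For an inner mark, if the test is passed in $C[a]$,
then it is passed in $C[e]$: the left side has no mark, and every goal variable
of $e\gamma$ occurs in $a\gamma$. If $b$ is faithful, the converse also holds,
because then $e\gamma$ has the same goal variables as $a\gamma$, and no goal
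containing $e\gamma$ is a variable. Thus, \emph{if the hole is outer or $b$ is
faithful, the two sides get stuck together}. As for the recorded equations, we
have two facts.

\begin{itemize}
\item[(A)] Every run of $C[e]$ can be followed in $C[a]$, to its end or until
$C[a]$ gets stuck. Indeed, the equations on the side of $C[e]$ arise from those
on the other side by identifying variables. In particular, if $C[a]$ terminates,
so does $C[e]$.
\item[(B)] A run of $C[a]$ can be followed in $C[e]$ if it has at most $N$
marked calls, or if $b$ has no local variables. In the first case use a
different disjunct for each marked call. In both cases the equations agree up to
renaming.
\end{itemize}

Matching runs succeed together and make the same calls, apart from the marked
ones. A run with an outer mark has at most one marked call. So (A) and (B) prove
Point (i).

\smallskip\noindent\emph{Repeating a segment.}
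From now on $b$ has no local goal variables. A \emph{segment} of a run of $C[a]$
consists of a marked call and the subsequent steps until the body it produced
has been consumed. The segment is \emph{complete} if that point is reached. The
body has no marks, so segments do not overlap.

\begin{itemize}
\item[(C)] Let $C[e]$ terminate, and take a finite run of $C[a]$ whose segments
are complete. Then the tree of $C[e]$ has a path from the root which makes the
same steps, except that every segment is replaced by the first one, with the
choice of $b_1$ for the marked call. This path ends in $\true$ if the run does.
\end{itemize}

To prove (C), let $\theta$ be the composition of the goal bindings of the run,
followed by a unifier of its equations. Apply $\theta$ to every goal of the run.
Each step becomes \emph{passive}: it deletes an equality with identical sides,
chooses a disjunct, or replaces the head of a clause instance by its body, and
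it leaves the other conjuncts unchanged. Every marked atom becomes $a\theta$, so
we may put the first segment in the place of all the others.

Let $e'$ be the instance of $e$ in which the variables of $a$ have their values
under $\theta$, and the local variables of $b_1$ have their values in the first
segment, if there is one. Replace every marked atom by $e'$, and every marked
call by the choice of the first disjunct. Clauses contain no marks, so all steps
remain passive. The sequence now starts from an instance of $C[e]$.

Finally, suppose that $g$ is not stuck and that an instance $g\eta$ makes a
passive step. Then the result is an instance of a child of $g$, obtained by the
same kind of step. For an equality, $\eta$ unifies its sides and so factors
through the binding made by the step. For a call, extend $\eta$ to the fresh
local variables. For a disjunction, choose the same disjunct. Also, if $g$ is
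not stuck and $g\eta$ is $\true$, then $g$ is $\true$. The tree of $C[e]$ has no
stuck node, so (C) follows by induction on the length of the sequence.

\smallskip\noindent\emph{Point (ii).}
Let $C[a]$ terminate. By (A), $C[b]$ terminates, costs no more, and succeeds
only if $C[a]$ does. By (C), it succeeds if $C[a]$ does.

\smallskip\noindent\emph{Point (iii).}
By (ii), it is enough to turn a bad run of $C[a]$ into a bad run of $C[b]$. The
atom $a$ has no goal variables, so every segment starts from $a$ itself, and it
neither depends on nor changes the rest of the goal. If some segment is
incomplete, put it in the place of the first segment and discard what follows.
This gives a bad run with one marked call, and (B) applies. Otherwise replace
every segment by a copy of the first, always using the body $b$ and renaming
apart the variables created by the later calls of the segment. Undoing the
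renaming maps the new equations to old ones, so unifiability is kept. We get a
run of $C[b]$ with the same steps outside the segments. It is bad, since $b$ is
faithful.

\smallskip\noindent\emph{Point (iv).}
Here $b$ is faithful, because the definition of a folding predicate contains an
atom and all its head variables. If $C[a]$ terminates, its runs have a bounded
number of marked calls, and (A) and (B) give the claim for every $N$ above the
bound. If $C[a]$ has a bad run with finitely many marked calls, then by (B) so
has $C[e]$ for all large $N$. In the remaining case $C[a]$ has a run with
infinitely many segments, all complete. By the form of the definition, the first
segment calls an old predicate. If $C[e]$ terminated, (C) applied to prefixes of
this run would give paths with arbitrarily many calls in a finite tree. So
$C[e]$ does not terminate either.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:law}]
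Take a fresh goal variable $G$. For $i=1,2$, the goal $C[g_i]$ is the only child
of $(G=g_i)\wedge C[G]$. So it is enough to prove the claims for the goals
$f_i=(G=g_i)\wedge r$, where $r$ is tame and shares with $g_1,g_2$ only
variables of $V$. We use induction on the number of occurrences of new
predicates in $r$.

If there are none, the trees of $f_i$ in $D$ and in $P_0$ coincide, cost equals
depth, and the law applies. Otherwise choose in $r$ an atom with a new predicate
and with no new predicate in its arguments. If it is outer, replace it by a
body. If it is inner, replace it by a disjunction of $N$ bodies, with $N$ large
enough for both $f_1$ and $f_2$. In both cases use fresh local variables. By
Lemma~\ref{lem:body}(i) or~(iv), outcomes and costs are unchanged. The resulting
$r$ is tame and has one occurrence fewer.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:call}]
Let $p(\bar V)\leftarrow B_i$, for $i=0,\ldots,n$, be the successive clauses for
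$p$, from the one in $D$ to the one in $Q$. We may assume that they share no
variables with $g$. Put
\[
F_i\;=\;(V_1=u_1)\wedge\cdots\wedge(V_m=u_m)\wedge B_i\wedge r .
\]
The equalities lead, without calls, to $B_i\{\bar V/\bar u\}\wedge r$. Hence
$g\succeq F_0$, $o(g)=o(F_0)$, and $F_n\simeq g'$.

The step from $B_i$ to $B_{i+1}$ turns $F_i$ into $F_{i+1}$. It acts in a tame
context, and it is outer in $F_i$ iff it is outer in $B_i$. Its conditions on
variables still hold, since the added conjuncts share only $\bar V$ with the
clauses. Therefore $F_i\succeq F_{i+1}$:
\begin{itemize}
\item for an unfolding, by Lemma~\ref{lem:body}(i) if it is outer, and by (W1)
and Lemma~\ref{lem:body}(ii) if it is inner;
\item for a folding, by Lemma~\ref{lem:body}(i), which even gives
$F_i\simeq F_{i+1}$ (in the inner case the body has no local variables by (W2),
and so it is faithful);
\item for a goal replacement, by Lemma~\ref{lem:law}.
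\end{itemize}
Thus $g\succeq F_0\succeq\cdots\succeq F_n\simeq g'$. Under the hypotheses of
Point (ii), Lemma~\ref{lem:body}(i),(iii) and Lemma~\ref{lem:law} give
$o(F_i)=o(F_{i+1})$ for every $i$, and hence $o(g)=o(g')$.

It remains to find a strict decrease when $g$ terminates in $D$. If $p$ is old,
then $\cost(g)=1+\cost(F_0)$. If $p$ is a folding predicate, then $B_0$ is
$\bigvee_j(a_j\wedge g_j)$, where the atoms $a_j$ have old predicates. By
admissibility, some $B_i$ is $\bigvee_j(b_j\wedge g_j)$, where $b_j$ is a body
of $a_j$. The trees of $F_0$ and $F_i$ lead to the same goals
$(b_j\wedge g_j)\{\bar V/\bar u\}\wedge r$, the first after one call to an old
predicate and the second after none. So $\cost(F_0)=1+\cost(F_i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:outcome}]
Let $T$ be the tree of $g$ in $Q$. All its nodes are tame. A node which is not a
call has the same children in $D$ as in $Q$, or is a leaf of the same kind in
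both.

We first show that $T$ is finite and has no stuck leaf. In Point (2) this is the
hypothesis. In Point (1), Lemma~\ref{lem:call}(i) shows that every node of $T$
terminates in $D$, so none is stuck, and that the cost never increases along a
branch. A branch makes at most $\cost(g)$ calls to old or folding predicates,
since each lowers the cost. It makes finitely many calls to the other
predicates, since these occur in no clause body and in no argument, and so are
never created or copied. After its last call, the branch lies in the finite tree
of some node in $D$. Thus every branch is finite, and so is $T$.

In both points, Lemma~\ref{lem:call} shows that a call node of $T$ and its child
have the same outcome in $D$. By induction from the leaves, every node of $T$
has the same outcome in $D$ as in $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(1) Let $g$ be an ordinary goal with variables $\bar X=X_1,\ldots,X_n$, and let
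$D\vdash g\mapsto A$. By Theorem~\ref{th:outcome}(1), $Q\vdash g\mapsto B$ for
some $B$. For terms $\bar t$ with fresh variables, consider the ordinary goal
\[
g\wedge(X_1=t_1)\wedge\cdots\wedge(X_n=t_n).
\]
In either program, its tree is that of $g$ with the equalities evaluated at the
success leaves, so it terminates. By Theorem~\ref{th:outcome}(1), $\bar t$
unifies with some $\bar X\alpha$, $\alpha\in A$, iff it unifies with some
$\bar X\beta$, $\beta\in B$.

Given $\alpha\in A$, obtain $\bar t$ from $\bar X\alpha$ by replacing each
variable $Y$ by $f_Y(Z,\ldots,Z)$. Here $Z$ is fresh, and the $f_Y$ are distinct
function symbols, possibly constants, which occur in neither $A$ nor $B$. Then
$\bar t$ unifies with $\bar X\alpha$, so $\bar t\eta=\bar X\beta\eta$ for some
$\beta\in B$ and some $\eta$. In this identity replace every outermost subterm
headed by a symbol $f_Y$ by the variable $Y$. The left side becomes
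$\bar X\alpha$, and the right side remains an instance of $\bar X\beta$. So
$g\alpha$ is an instance of $g\beta$. By symmetry, $A$ and $B$ are equally
general.

(2) By Theorem~\ref{th:outcome}(2), an ordinary goal which terminates in $Q$
terminates in $D$. By Point (1), its two sets of answers are equally general.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ap97}
K.~R. Apt. \emph{From Logic Programming to Prolog}. Prentice Hall, 1997.

\bibitem{AP93}
K.~R. Apt and D.~Pedreschi. Reasoning about termination of pure Prolog programs.
\emph{Information and Computation} 106:109--157, 1993.

\bibitem{BC94}
A.~Bossi and N.~Cocco. Preserving universal termination through unfold/fold. In
\emph{Algebraic and Logic Programming}, LNCS 850. Springer, 1994.

\bibitem{BD77}
R.~M. Burstall and J.~Darlington. A transformation system for developing
recursive programs. \emph{Journal of the ACM} 24(1):44--67, 1977.

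\bibitem{JL87}
J.~Jaffar and J.-L. Lassez. Constraint logic programming. In \emph{Proceedings
of POPL '87}. ACM, 1987.

\bibitem{Ll87}
J.~W. Lloyd. \emph{Foundations of Logic Programming}, second edition. Springer,
1987.

\bibitem{PP04}
A.~Pettorossi and M.~Proietti. Transformations of logic programs with goals as
arguments. \emph{Theory and Practice of Logic Programming} 4(4), 2004. Our
references are to the version arXiv:cs/0307022.

\bibitem{PP08}
A.~Pettorossi and M.~Proietti. Totally correct logic program transformations via
well-founded annotations. \emph{Higher-Order and Symbolic Computation}
21:193--234, 2008.

\bibitem{RKRR99}
A.~Roychoudhury, K.~Narayan Kumar, C.~R. Ramakrishnan, and I.~V. Ramakrishnan. A
parameterized unfold/fold transformation framework for definite logic programs.
In \emph{Proceedings of PPDP '99}. Springer, 1999.

\bibitem{Sa96}
D.~Sands. Total correctness by local improvement in the transformation of
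functional programs. \emph{ACM Transactions on Programming Languages and
Systems} 18(2):175--234, 1996.

\bibitem{TS84}
H.~Tamaki and T.~Sato. Unfold/fold transformation of logic programs. In
\emph{Proceedings of the Second International Conference on Logic Programming},
Uppsala, 1984.

\end{thebibliography}

\end{document}
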